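# Transport at fixed currents: sharp bounds on the cost of an ensemble constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Movilla Miangolarra, Eldesoukey and Georgiou added ensemble-path constraints, or currents, to Schrödinger bridges. They asked whether the associated transport problem defines a meaningful distance. We answer this question for time-independent observables $j$ of at most quadratic growth, on the set of distributions under which $j$ has the measured mean $c$. For a single convex observable, in any dimension, fixing the time average multiplies the quadratic transport cost by at most $3$. Fixing the mean at every instant multiplies it by at most $(e^2-1)/2$. One example attains both constants. The first bound has a sharp counterpart for Schrödinger bridges with a Brownian prior, at every noise level. For finitely many arbitrary observables, with $c$ in the relative interior of the attainable means, the constrained distance is at most a constant times the square root of the Wasserstein distance on bounded sets. For observables of Hölder regularity $\alpha\le2$ the exponent becomes $(2+\alpha)/4$, which is optimal. No universal constant exists for two convex observables.

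## I. Introduction

In 2000 Benamou and Brenier gave optimal transport a mechanical form [1]. An ensemble of particles is to be carried, in unit time, from a distribution $\mu$ to a distribution $\nu$. The least mean-square speed that achieves this is $W(\mu,\nu)^2$, the squared Wasserstein distance. For overdamped particles this number is proportional to the least entropy production [2]. Suppose now that an observable $j$ has the same mean $c$ at both ends, and that an instrument reports the value $c$ during the transition as well. The optimal flow will usually disagree with the instrument, so the ensemble must have made a detour. How long can the shortest such detour be?

This problem appears in [3] as the noiseless limit of a theory that joins Schrödinger bridges to Maximum Caliber. That work closes by asking whether transport with fixed currents yields a meaningful distance, and envisions its gradient flows as Maximum Caliber models.

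The earlier quantitative results that we know concern first and second moments. Carlen and Gangbo determined the geometry at fixed mean and variance, where the constraint set is a sphere [4]. Burger, Erbar, Hoffmann, Matthes and Schlichting treated fixed mean and covariance, and showed that the constrained distance agrees with $W$ to leading order for nearby distributions [5, Prop. 1.10]. A conditional mean-variance problem is studied in [6]. General linear constraints were considered by Bauer, Charon, Needham and Nishino in the unbalanced setting, where mass may be created and destroyed [7]. They obtain a metric whenever paths of finite energy exist, and give sufficient conditions for this.

Here mass is conserved and the observables are general. Section II defines two constrained distances. Section III finds the exact worst-case cost of one convex current, and Section IV carries the time-averaged bound over to positive noise. Section V treats arbitrary currents at interior values of $c$ and finds the optimal Hölder exponent. The examples of Section VI show which hypotheses cannot be dropped, and comment on gradient flows.

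## II. Optimal mass transport with currents

Throughout, distributions on $\mathbb R^n$ have finite second moments. The observable $j:\mathbb R^n\to\mathbb R^k$ is Borel, independent of time, and satisfies $|j(x)|\le K_0(1+|x|^2)$. Time runs over $[0,1]$. Using a duration $T$ instead divides every transport cost by $T$.

### A. Flows and laws on paths

A *flow* from $\mu$ to $\nu$ is a weakly continuous curve $p_t$ with these endpoints, together with a velocity $u$, such that $\partial_tp+\nabla\cdot(up)=0$ in the sense of distributions and the action

$$\mathcal A=\int_0^1\!\!\int |u|^2\,dp_t\,dt$$

is finite. The least action is $W(\mu,\nu)^2$. We use two standard facts [8, Theorems 8.2.1 and 8.3.1].

**(i)** Every flow is the family of marginals of a process with absolutely continuous paths and $\mathbb E\int_0^1|\dot X_t|^2dt=\mathcal A$.

**(ii)** If $W(p_s,p_t)\le\int_s^t w$ for all $s<t$, with $w\in L^2$, then $p_t$ admits a velocity of action at most $\int_0^1w^2$. In particular, a curve of random variables that is $\ell$-Lipschitz in $L^2$ gives a flow of action at most $\ell^2$.

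### B. Two distances

The measurements in [3] are of two kinds, an integrated constraint

$$\int_0^1\!\!\int j\,dp_t\,dt=c, \tag{1}$$

and a dynamic constraint, which we take with a constant value,

$$\int j\,dp_t=c\quad\text{for all }t. \tag{2}$$

Let $\mathcal M_c=\{\mu:\int j\,d\mu=c\}$. For $\mu,\nu\in\mathcal M_c$, write $D_{\rm int}(\mu,\nu)^2$ and $D_{\rm dyn}(\mu,\nu)^2$ for the infimum of the action under (1) and under (2), respectively. Then

$$W\le D_{\rm int}\le D_{\rm dyn}.$$

The set $\mathcal M_c$ is the natural domain even for (1), since a resting ensemble satisfies (1) only if it lies there.

Both quantities are symmetric and vanish exactly on the diagonal. Running two admissible flows in succession, on intervals of lengths $\theta$ and $1-\theta$, preserves either constraint. The resulting action $\mathcal A_1/\theta+\mathcal A_2/(1-\theta)$ has infimum $(\sqrt{\mathcal A_1}+\sqrt{\mathcal A_2})^2$ over $\theta$, so the triangle inequality holds. Thus both are distances, possibly taking the value $+\infty$. The real question is whether they are finite, and how far they can exceed $W$.

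## III. A convex current

In this section $k=1$ and $j$ is convex. The mean of $j$ then sags below $c$ along the unconstrained optimal flow. We correct this by letting the particles travel along their usual lines on a different schedule, which may overshoot at both ends.

### A. Reduction to one dimension

Let $(X_0,X_1)$ be any square-integrable pair with $\mathbb Ej(X_0)\ge c$ and $\mathbb Ej(X_1)\ge c$. Set

$$h(s)=\mathbb E\,j\big(X_0+s(X_1-X_0)\big)-c,\qquad s\in\mathbb R .$$

This function is finite and convex, with $h(0),h(1)\ge0$. A *schedule* is a real process $S_t$, independent of the pair, with $S_0=0$ and $S_1=1$. It produces the motion

$$X_t=X_0+S_t(X_1-X_0), \tag{3}$$

for which

$$\mathbb Ej(X_t)=c+\mathbb Eh(S_t),\qquad \|X_t-X_s\|_{L^2}=\|S_t-S_s\|_{L^2}\,\|X_1-X_0\|_{L^2}.$$

We will construct

**(a)** a deterministic schedule with $\int_0^1h(S_t)\,dt\ge0$ and $\int_0^1\dot S_t^2\,dt\le3$;

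**(b)** a schedule with $\mathbb Eh(S_t)\ge0$ for all $t$ that is $\ell$-Lipschitz in $L^2$, with $\ell^2\le(e^2-1)/2$.

If $h\ge0$ on $[0,1]$, then $S_t=t$ serves for both. Otherwise $h$ is negative on an interval $(s_0,s_1)\subset[0,1]$ and vanishes at its ends. Supporting lines at $s_0$ and $s_1$ have slopes $-A<0$ and $B>0$, so

$$h(s)\ge\max\{-A(s-s_0),\,B(s-s_1)\}\ge\max\{-As,\,B(s-1)\}.$$

With $a=B/(A+B)$ and $b=1-a$, this reads

$$h(s)\ge Aa\,\big(V(s-a)-1\big),\qquad V(x)=\max\{-x/a,\;x/b\}.$$

We write $S_t=a+x_t$. It then suffices to move $x_t$ from $-a$ to $b$ while keeping the relevant average of $V(x_t)$ at least $1$.

### B. The integrated constraint

Fix $r\in(0,1)$. Let $\chi(t)$ equal $-1/a$ for $t<r$ and $1/b$ afterwards, so that $V(x)\ge\chi(t)x$. The piecewise linear path through $(0,-a)$, $(r,0)$ and $(1,b)$ has $\int\chi x\,dt=1/2$. Put

$$\Sigma=\frac{r^3}{a^2}+\frac{(1-r)^3}{b^2}.$$

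Add to this path the arc $-3t(r-t)/(a\Sigma)$ on $[0,r]$ and the arc $3(t-r)(1-t)/(b\Sigma)$ on $[r,1]$. This raises $\int\chi x\,dt$ to $1$. The energy $\int\dot x^2dt$ becomes

$$F(r)=\frac{a^2}{r}+\frac{b^2}{1-r}+\frac3\Sigma .$$

We need an $r$ with $F(r)\le3$. By symmetry we may assume $a\le1/2$.

If $a\le1/4$, take $r=1/2$. With $w=ab\le3/16$,

$$F=2(1-2w)+\frac{24w^2}{1-2w}.$$

The inequality $F\le3$ is equivalent to $32w^2\le1+2w$, which holds because $32w^2\le6w\le\frac34+2w$.

If $1/4\le a\le1/2$, let $p<q$ be the roots of $z^2=\sqrt6\,z-1$. Thus $pq=1$, $p^2+q^2=4$ and $q/p=2+\sqrt3$. Choose $r\in(0,1)$ and $L>0$ with $rp=La$ and $(1-r)q=Lb$, and set

$$G=rp^2+(1-r)q^2=\sqrt6\,L-1 .$$

Then $\Sigma=L^2(4-G)$ and $L^2F=G+3/(4-G)$. Since $L^2=(G+1)^2/6$, the inequality $F\le3$ is equivalent to

$$(G-1)(2+3G-G^2)\ge0 .$$

Now $G-1=L(b-a)(q-p)\ge0$. Also $r/(1-r)=(a/b)(q/p)>1$, so $G<2$ and the second factor is positive. This proves (a).

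Now let $\mu,\nu\in\mathcal M_c$, and let $(X_0,X_1)$ be an optimal coupling. The motion (3) has action at most $3W^2$ and integrated current at least $c$. The schedule $S_t=t$ has action $W^2$ and, by convexity, integrated current at most $c$. A mixture of the two satisfies (1). Hence

$$D_{\rm int}^2\le3W^2. \tag{4}$$

### C. The dynamic constraint

Under (2) the particles must cross the kink of $V$ at different times. We regard the set $\{\mathbb EV=1\}\subset L^2[0,1]$ as a polyhedral surface and unfold a chain of its faces onto one plane. This is the classical way of finding geodesics on a polyhedron, applied here to a continuum of faces.

Let $\xi\in[0,1]$ label the particles, and let $m\in[0,1]$ be the fraction that has crossed. Define

$$\chi_m(\xi)=\begin{cases}1/b,&\xi\le m,\\-1/a,&\xi>m,\end{cases}\qquad N(m)=\|\chi_m\|^2=\frac m{b^2}+\frac{1-m}{a^2}.$$

Norms and inner products are those of $L^2[0,1]$. Note that $\mathbb EV(x)\ge\langle\chi_m,x\rangle$ for all $x$ and $m$. With $\kappa=1/a+1/b=1/(ab)$, put

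$$f(m)=a\exp\Big(\frac\kappa a\int_0^m\frac{dr}{N(r)}\Big),\qquad g(m)=b\exp\Big(\frac\kappa b\int_m^1\frac{dr}{N(r)}\Big).$$

The unfolded images of the two endpoints are

$$Z_m=-a+\kappa\int_0^m\frac{f(r)}{N(r)}\chi_r\,dr,\qquad Y_m=b+\kappa\int_m^1\frac{g(r)}{N(r)}\chi_r\,dr .$$

These are $C^1$ curves in $L^2$, and their values are jointly continuous in $(m,\xi)$. Because $\kappa f/N=af'$ and $\kappa g/N=-bg'$, we have $Z_m(\xi)=-f(m)$ for $\xi\ge m$, and $Y_m(\xi)=g(m)$ for $\xi\le m$. Differentiating, and including the contribution of the moving jump of $\chi_m$, gives

$$\frac d{dm}\langle\chi_m,Z_m\rangle=\kappa Z_m(m)+\kappa f(m)=0,\qquad \frac d{dm}\langle\chi_m,Y_m\rangle=\kappa Y_m(m)-\kappa g(m)=0 .$$

Evaluating at $m=0$ and at $m=1$, respectively, we obtain

$$\langle\chi_m,Z_m\rangle=\langle\chi_m,Y_m\rangle=1. \tag{5}$$

The derivative of $Y_m-Z_m$ is a multiple of $\chi_m$. By (5), the length $\ell=\|Y_m-Z_m\|$ is therefore independent of $m$.

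The function $f/(f+g)$ has positive derivative and maps $[0,1]$ onto an interval $[t_-,t_+]\subset(0,1)$. Let $m(t)$ be its inverse, extended by $0$ before $t_-$ and by $1$ after $t_+$. Define

$$x_t=(1-t)Z_{m(t)}+t\,Y_{m(t)} .$$

Then $x_0=-a$ and $x_1=b$, and (5) gives $\mathbb EV(x_t)\ge1$ for all $t$. For $t\ne t_\pm$,

$$\dot x_t=Y_m-Z_m+\dot m\,\frac{\kappa}{N}\big((1-t)f-tg\big)\chi_m=Y_m-Z_m ,$$

since either $\dot m=0$ or $t=f/(f+g)$. So $x_t$ has constant speed $\ell$.

It remains to compute $\ell$. By (5), $\frac d{dm}\|Z_m\|^2=2af'(m)$ and $\langle1,Z_1\rangle=b$. Hence

$$\ell^2=\|Z_1-b\|^2=\|Z_1\|^2-b^2=2af(1)-a^2-b^2 .$$

For $a\ne b$ we have $\int_0^1dr/N=2a^2b^2\log(a/b)/(a-b)$. Concavity of the logarithm then gives

$$\log\big(af(1)\big)=2\,\frac{a\log a-b\log b}{a-b}=2+\frac2{b-a}\int_a^b\log z\,dz\le2+2\log\tfrac12 .$$

Thus $af(1)\le e^2/4$, and for $a=b$ direct evaluation gives equality. Since $a^2+b^2\ge1/2$, we conclude that $\ell^2\le(e^2-1)/2$. This proves (b).

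Take again an optimal coupling of $\mu,\nu\in\mathcal M_c$. The motion (3) is $\ell W$-Lipschitz in $L^2$ and satisfies $\mathbb Ej(X_t)\ge c$. To obtain equality, we project it onto

$$\mathcal K=\{X\in L^2:\mathbb Ej(X)\le c\}.$$

The functional $\mathbb Ej$ is convex and continuous on $L^2$, so $\mathcal K$ is closed and convex, and its nearest-point projection is $1$-Lipschitz. The projection fixes points with $\mathbb Ej=c$, including $X_0$ and $X_1$. It sends points outside $\mathcal K$ to the boundary of $\mathcal K$, where $\mathbb Ej=c$. The projected curve therefore satisfies (2), and fact (ii) yields

$$D_{\rm dyn}^2\le\frac{e^2-1}{2}\,W^2. \tag{6}$$

### D. A matching lower bound

Take $n=1$, $j(x)=|x|$, $c=1$, $\mu=\delta_{-1}$ and $\nu=\delta_1$, so that $W^2=4$. Let $y$ be a Lipschitz function with $y(0)=y(1)=1$ and $y(t)\ge M\sqrt{t(1-t)}$, where $M>0$. Its second derivative will play the role of the Lagrange multiplier in [3].

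Let $\omega$ be any path of finite energy from $-1$ to $1$, and put $R=|\omega|$. The path vanishes at some time $s$. The function $R-y$ is zero at both ends and equals $-y(s)$ at $s$, so

$$\int_0^1(\dot R-\dot y)^2dt\ge\frac{y(s)^2}{s}+\frac{y(s)^2}{1-s}\ge M^2 .$$

Since $\dot R^2=\dot\omega^2$ almost everywhere,

$$\int_0^1\dot\omega^2dt-2\int_0^1\dot y\dot R\,dt\ge M^2-\int_0^1\dot y^2dt. \tag{7}$$

For the integrated constraint, choose $y=1+6t(1-t)$. Then $M^2=24$ and $\int\dot y^2=12$. After an integration by parts, (7) becomes

$$\int_0^1\dot\omega^2dt-24\int_0^1(|\omega|-1)\,dt\ge12. \tag{8}$$

Averaging over the process given by fact (i), we obtain $D_{\rm int}^2\ge12$.

For the dynamic constraint, let $t_0=1/(1+e^2)$. Choose $y$ symmetric about $1/2$, with

$$y(t)=\begin{cases}(1-t)+e^2t,&0\le t\le t_0,\\ 2e\sqrt{t(1-t)},&t_0\le t\le1/2.\end{cases}$$

The two pieces are tangent at $t_0$, and the arithmetic-geometric mean inequality allows $M=2e$. Moreover,

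$$\int_0^1\dot y^2dt=2t_0(e^2-1)^2+e^2\!\int_{t_0}^{1-t_0}\!\Big(\frac1{t(1-t)}-4\Big)dt=2t_0(e^2-1)^2+8e^2t_0=2(e^2+1).$$

Under (2) we have $\mathbb ER_t=1$ for all $t$, so the second term of (7) has mean zero. Hence $D_{\rm dyn}^2\ge4e^2-2(e^2+1)=2(e^2-1)$. Together with (4) and (6), this proves the following.

**Theorem 1.** *Let $j:\mathbb R^n\to\mathbb R$ be convex, with at most quadratic growth. For every $c$ and all $\mu,\nu\in\mathcal M_c$,*

$$W^2\le D_{\rm int}^2\le3\,W^2,\qquad W^2\le D_{\rm dyn}^2\le\frac{e^2-1}{2}\,W^2 .$$

*Both upper bounds are equalities for $j(x)=|x|$ on $\mathbb R$, with $c=1$, $\mu=\delta_{-1}$ and $\nu=\delta_1$.*

### E. Scope and significance

Holding the mean of one convex energy fixed multiplies the least dissipation by at most $(e^2-1)/2\approx3.19$. The factor does not depend on the dimension, the endpoints or the shape of the energy. Nothing similar holds for a single particle, since opposite sides of a thin ellipse are close in the plane but far apart along the curve. An ensemble does better because its members can cross at different times.

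Sharpness does not rely on point masses or on the kink. Take $j=\sqrt{x^2+\varepsilon^2}$, a smooth density $\mu$ supported within $\varepsilon$ of $-1$, and its mirror image $\nu$. Given an admissible process $X_t$, the process

$$\omega_t=X_t-(1-t)(X_0+1)-t(X_1-1) \tag{9}$$

runs from $-1$ to $1$, and $|\dot\omega-\dot X|\le2\varepsilon$. It satisfies the corresponding constraint of Section III D up to $O(\varepsilon)$. Both choices of $y$ have Lipschitz derivatives, so the mean of $\int\dot y\dot R=-\int\ddot y\,(R-1)$ is $O(\varepsilon)$. By (7), the two cost ratios tend to $3$ and $(e^2-1)/2$ as $\varepsilon\to0$.

## IV. Schrödinger bridges with a convex current

We now restore the noise. Let the prior $Q$ be the law of $dX_t=\sigma\,dB_t$, where $B$ is a Brownian motion and the initial distribution is arbitrary. Let $P^0$ be the Schrödinger bridge between $\mu$ and $\nu$, assumed to have finite relative entropy $H(P^0,Q)$. Write $H_c$ for the infimum of $H(P,Q)$ over laws with these endpoint marginals that also satisfy (1). This is the bridge problem with currents of [3]. We assume that $j$ is scalar and convex, and that

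$$\mathbb E_{P^0}\!\int_0^1j(X_t)\,dt\;\le\;c\;\le\;\min\Big\{\int j\,d\mu,\int j\,d\nu\Big\}. \tag{10}$$

Conditioning on the endpoints gives the usual decomposition [9],

$$H(P,Q)=H(P_{01},Q_{01})+\int H(P^{xy},Q^{xy})\,dP_{01}(x,y). \tag{11}$$

The law $P^0$ minimizes the first term and makes the second vanish. It is thus the law of $X_0+t(X_1-X_0)+\sigma B^\circ_t$, where $B^\circ$ is a standard Brownian bridge independent of the endpoints.

Apply (a) to this pair of endpoints, and let $P^1$ be the law of

$$X_0+S_t(X_1-X_0)+\sigma B^\circ_t .$$

By Jensen's inequality in $B^\circ$, the integrated current of $P^1$ is at least $c$. Given the endpoints, the Brownian bridge has been shifted by $(S_t-t)(X_1-X_0)$. The Cameron–Martin formula gives

$$H(P^1,Q)-H(P^0,Q)=\frac{\mathbb E_{P^0}|X_1-X_0|^2}{2\sigma^2}\int_0^1(\dot S_t-1)^2dt .$$

The last integral equals $\int\dot S^2-1\le2$. By (10), a mixture of $P^0$ and $P^1$ satisfies (1). Convexity of $H$ then gives

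$$H_c\le H(P^0,Q)+\frac{\mathbb E_{P^0}|X_1-X_0|^2}{\sigma^2}. \tag{12}$$

To see that (12) is sharp, take $j=|x|$ and $c=1$. Let $\mu$ and $\nu$ be uniform on the intervals of radius $\sigma$ about $-1$ and $1$, and start $Q$ from $\mu$. The product coupling has finite entropy, so $P^0$ exists. As $\sigma\to0$, its integrated current tends to $1/2$, so (10) holds for small $\sigma$. Also $\mathbb E_{P^0}|X_1-X_0|^2\to4$.

Let $P$ be admissible, define $\omega$ by (9), and put $\Phi(\omega)=12\int_0^1(|\omega|-1)\,dt$. Since $|\omega_t-X_t|\le\sigma$, we have $\mathbb E_P\Phi\ge-12\sigma$. Under every $Q^{xy}$, the path $\omega$ has the law $Q^{-1,1}$. The variational formula for entropy, applied to the second term of (11), gives

$$\sigma^2\big(H(P,Q)-H(P^0,Q)\big)\ge-12\sigma-\sigma^2\log\mathbb E_{Q^{-1,1}}\,e^{\Phi/\sigma^2}.$$

By Schilder's theorem, $Q^{-1,1}$ satisfies a large deviation principle with rate $\frac12(\int\dot\omega^2-4)$ on paths from $-1$ to $1$. The functional $\Phi$ is Lipschitz, so the Gaussian tails of $\sup|B^\circ|$ give the moment condition of Varadhan's lemma [10, Theorem 4.3.1]. That lemma and (8) yield

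$$\lim_{\sigma\to0}\sigma^2\log\mathbb E_{Q^{-1,1}}\,e^{\Phi/\sigma^2}=\sup_\omega\Big\{\Phi(\omega)-\tfrac12\int\dot\omega^2+2\Big\}\le-4 .$$

Hence $\liminf_{\sigma\to0}\sigma^2\big(H_c-H(P^0,Q)\big)\ge4$, which matches (12). Rescaling space turns these into examples at any prescribed noise level.

**Theorem 2.** *Take a Brownian prior with $\sigma>0$, a Schrödinger bridge $P^0$ of finite entropy, and a scalar convex $j$ of at most quadratic growth. Then (12) holds for every $c$ in the range (10). For each $\sigma$, the statement fails if the last term of (12) is multiplied by any constant smaller than one.*

## V. General currents

We return to the noiseless problem and allow any finite number of observables, with no convexity or continuity. This includes the occupation probabilities used in the examples of [3]. We assume that $c$ lies in the relative interior of the convex hull of $j(\mathbb R^n)$.

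For $0<\alpha\le2$, we say that $j$ has *regularity $\alpha$* if, for some $K$,

$$\big|j((1-s)x+sy)-(1-s)j(x)-s\,j(y)\big|\le K|x-y|^\alpha \tag{13}$$

for all $x,y$ and all $s\in[0,1]$. For $\alpha\le1$ this holds when $j$ is $\alpha$-Hölder. For $\alpha>1$ it holds when $\nabla j$ is $(\alpha-1)$-Hölder. Regularity $0$ will mean no assumption beyond those of Section II.

### A. A compensating reservoir

Mixtures of elements of $\mathcal M_c$ stay in $\mathcal M_c$, but moving along them can require infinite action. We therefore build an intermediate distribution that places a little mass along the transport lines, and a little more in a reservoir that restores the mean of $j$.

Let $\mu\ne\nu$ in $\mathcal M_c$ have second moments at most $R^2$. All constants in this subsection depend only on $j$, $c$ and $R$. Write $J(\rho)=\int(j-c)\,d\rho$, which takes values in the linear span $E$ of $j(\mathbb R^n)-c$.

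Let $(X_0,X_1)$ be an optimal coupling, and let $U$ be independent of it and uniform on $[0,1]$. Denote by $\gamma$ the law of $(1-U)X_0+UX_1$. Then

$$|J(\gamma)|\le K_1W^\alpha. \tag{14}$$

For $\alpha>0$ this follows by averaging (13) and applying Jensen's inequality. For $\alpha=0$ it follows from the growth bound.

Since $c$ is a relative interior point, there are $r>0$ and finitely many points $z_i$ such that the convex hull of the vectors $J(\delta_{z_i})$ contains the centered ball of radius $2r$ in $E$. Let $\gamma_i$ be the law of $(1-U)X_0+Uz_i$, and put

$$\rho_i=(1-\theta)\delta_{z_i}+\theta\gamma_i .$$

The vectors $J(\gamma_i)$ are bounded by a constant. We can therefore fix a constant $\theta\in(0,1)$ with $|J(\rho_i)-J(\delta_{z_i})|\le r$ for all $i$. Comparing support functions shows that the convex hull of the $J(\rho_i)$ contains the ball of radius $r$.

Choose a mixture $\rho=\sum w_i\rho_i$ with $|J(\gamma)|\,J(\rho)=-r\,J(\gamma)$. For $\varepsilon>0$, set $\eta=\varepsilon|J(\gamma)|/r$. Provided that $\varepsilon+\eta\le1$,

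$$\zeta=(1-\varepsilon-\eta)\mu+\varepsilon\gamma+\eta\rho\;\in\;\mathcal M_c .$$

Let $\varphi$ be smooth with compact support, and write $\|\nabla\varphi\|$ for its gradient norm in $L^2(\zeta)$. Integrate $\nabla\varphi$ along the segments, and use the Cauchy–Schwarz inequality together with $\zeta\ge\varepsilon\gamma$. This gives

$$\Big|\int\varphi\,d(\gamma-\mu)\Big|,\;\Big|\int\varphi\,d(\nu-\mu)\Big|\;\le\;W\|\nabla\varphi\|_{L^2(\gamma)}\le\frac W{\sqrt\varepsilon}\|\nabla\varphi\| .$$

Similarly, with $L=R+\max_i|z_i|$, the bound $\zeta\ge\eta\theta\sum w_i\gamma_i$ gives

$$\eta\Big|\int\varphi\,d(\rho-\mu)\Big|\le\eta L\sum_iw_i\|\nabla\varphi\|_{L^2(\gamma_i)}\le L\sqrt{\eta/\theta}\,\|\nabla\varphi\| .$$

Consequently, for $\mu'$ equal to either $\mu$ or $\nu$,

$$\Big|\int\varphi\,d(\zeta-\mu')\Big|\le\Lambda\|\nabla\varphi\|,\qquad\Lambda=\frac{2W}{\sqrt\varepsilon}+L\sqrt{\eta/\theta}.$$

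The Riesz representation theorem provides a field $v$ with $\|v\|_{L^2(\zeta)}\le\Lambda$ and $\zeta-\mu'=-\nabla\cdot(v\zeta)$.

We now use the mixture path from Peyre's comparison of $W$ with negative Sobolev norms [11],

$$p_t=(1-t^2)\mu'+t^2\zeta .$$

It lies in $\mathcal M_c$ and has momentum $2t\,v\zeta$. Since $p_t\ge t^2\zeta$, its action is at most $4\Lambda^2$. Passing from $\mu$ to $\nu$ through $\zeta$ gives $D_{\rm dyn}(\mu,\nu)\le4\Lambda$.

Finally, take $\varepsilon=\varepsilon_0W^{1-\alpha/2}$. As $W\le2R$, a small constant $\varepsilon_0$ ensures $\varepsilon+\eta\le1$. By (14), both terms of $\Lambda$ are then at most a constant times $W^{(2+\alpha)/4}$. Hence

$$D_{\rm dyn}\le C\,W^{(2+\alpha)/4}. \tag{15}$$

### B. A matching lower bound

Let $x<y$ be real and $L>0$. Let $g\le1$ be a bounded Borel function that is nonpositive on $(-\infty,y+L]$. Consider a path $\omega$ of finite energy from $x$ to $y$.

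If the path exceeds $y+L$, its length is at least $2L$, so $\int\dot\omega^2-L^2\int g(\omega)\ge3L^2$. If it does not, then $g(\omega)\le0$ throughout, and the familiar Modica–Mortola estimate gives

$$\int_0^1\big(\dot\omega^2-L^2g(\omega)\big)dt\ge2L\int_0^1|\dot\omega|\sqrt{-g(\omega)}\,dt\ge2L\int_x^y\sqrt{-g}.$$

By fact (i), every flow from $\delta_x$ to $\delta_y$ with $\int_0^1\!\int g\,dp_t\,dt=0$ therefore has

$$\mathcal A\ge\min\Big\{3L^2,\;2L\int_x^y\sqrt{-g}\Big\}. \tag{16}$$

Fix a nonzero smooth function $\psi$ with $0\le\psi\le1$ and support in $(0,1)$, and put $\beta=\int\sqrt\psi\in(0,1]$. With $a_i=2^{-i}$, define

$$j(x)=\psi(x-2)-\sum_{i\ge1}a_i^\alpha\,\psi\Big(\frac{x-a_i}{a_i}\Big).$$

This function is bounded and takes both signs, so $c=0$ is an interior value. The summands have disjoint supports. For $0<\alpha\le1$ their $\alpha$-Hölder seminorms are all equal. For $\alpha>1$ the same is true of the $(\alpha-1)$-Hölder seminorms of their derivatives. Thus $j$ has regularity $\alpha$.

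The distributions $\delta_{a_i}$ and $\delta_{2a_i}$ lie in $\mathcal M_0$, at distance $W=a_i$. Applying (16) with $g=j$ and $L=1$ gives $D_{\rm int}^2\ge2\beta\,W^{1+\alpha/2}$. Together with (15), this proves the following.

**Theorem 3.** *Let $j:\mathbb R^n\to\mathbb R^k$ be Borel, with at most quadratic growth and regularity $\alpha\in[0,2]$. Let $c$ lie in the relative interior of the convex hull of $j(\mathbb R^n)$. For each $R$ there is a constant $C=C(j,c,R)$ such that*

$$W\le D_{\rm int}\le D_{\rm dyn}\le C\,W^{(2+\alpha)/4}$$

*for all $\mu,\nu\in\mathcal M_c$ with second moments at most $R^2$. In particular, both distances are finite and induce the Wasserstein topology on $\mathcal M_c$. For every $\alpha$ the exponent is optimal for both distances, already for one bounded observable on the line.*

## VI. Examples

### A. Quadratic currents

Suppose that every component of $j$ is a polynomial of degree at most two. For a coupling of $\mu,\nu\in\mathcal M_c$, each component of $h$ is then a multiple of $s(s-1)$. With an independent symmetric sign $\xi$, take

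$$S_t=\tfrac12(1-\cos\pi t+\xi\sin\pi t).$$

This is a randomized version of the great circles in [4]. It satisfies $\mathbb E\,S_t(S_t-1)=0$ and $\mathbb E\dot S_t^2=\pi^2/4$. Thus $D_{\rm dyn}^2\le\frac{\pi^2}4W^2$ for any number of quadratic currents. Since $\pi^2/4<3$, the sphere is not the worst case in Theorem 1.

### B. Two convex currents, and boundary values

For $L\ge1$, let $g(x)=\psi(x-1-L)-\psi(x+\frac12)$. Take

$$j(x)=\big(x^2,\;x^2+\epsilon g(x)\big),\qquad c=(1,1),$$

where $\epsilon>0$ satisfies $\epsilon\|\psi''\|_\infty\le1$. Both components are smooth, with second derivatives between $1$ and $3$. The value $c$ is interior, because the curve $(x^2,g(x))$ contains $(\frac14,0)$, $(4,0)$, and points on both sides of the horizontal axis.

The constraint forces the integrated mean of $g$ to vanish. By (16),

$$D_{\rm int}(\delta_{-1},\delta_1)^2\ge2\beta L,$$

while $W^2=4$. Letting $L\to\infty$ shows that no universal constant exists for two convex currents. The choice $j=g$, $c=0$ shows the same for one smooth nonconvex current.

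For $j(x)=-\psi(x+\frac12)$ and the boundary value $c=0$, the bound (16) holds for every $L$. Hence $D_{\rm int}(\delta_{-1},\delta_1)=\infty$, and the interiority assumption cannot be removed from Theorem 3.

### C. Gradient flows

A well-behaved distance does not make the gradient flow of the free energy optimal for Maximum Caliber. It is noted in [3] that static entropy maximization is suboptimal. The following example shows that the loss is unbounded.

Let $Q$ be the stationary process $dX_t=-AX_t\,dt+\sqrt2\,dB_t$ on $[0,T]$, with $A=\operatorname{diag}(1,K)$ and marginal $q=\mathcal N(0,A^{-1})$. Take $j=x_1+\sqrt K x_2$ and $c=2$. Since $j$ is linear, both constrained distances equal $W$.

The free energy $H(\cdot,q)$ has a unique minimizer on $\mathcal M_c$, namely $p^*\propto e^{j}q$, with mean $m^*=(1,K^{-1/2})$. A gradient flow started at $p^*$ stays there. Any law $P$ of finite relative entropy with these constant marginals needs an added drift of mean $Am^*=(1,\sqrt K)$. Girsanov's formula then gives $H(P,Q)\ge(1+K)T/4$.

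Starting from the same $p^*$, one may instead translate the mean to $(2,0)$ in unit time and hold it there. This keeps the mean of $j$ at $c$ and costs $T+O_K(1)$. The ratio of the two costs is therefore at least $(1+K)/4$ in the limit $T\to\infty$.

## VII. Conclusions

For time-independent observables of at most quadratic growth, transport with fixed currents defines a finite distance on every interior level set, with the Wasserstein topology. The smoothness of the observables sets the worst-case Hölder exponent, which ranges from $1/2$ to $1$. For one convex observable the comparison is global, and the worst cost ratios are exactly $3$ and $(e^2-1)/2$.

We have not treated explicitly time-dependent currents, the dynamic constraint at positive noise, or the existence of minimizing flows in general. It also remains open whether some functional other than the free energy has gradient flows in these distances that solve the Maximum Caliber problem.
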